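# Optimal Learning before Choice with Two Sources: Checklists and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker must pick one option from a finite menu. Payoffs depend in an arbitrary way on two binary unknowns, which may be correlated. Each unknown can be studied through its own Brownian signal at a constant flow cost. We show that, for every prior with full support, it is optimal to run at most one opening test and then follow a *checklist*. A checklist moves beliefs along a route fixed in advance, and every departure from the route either returns to it or ends the search. The learning problem thus reduces to a deterministic control problem. The value function is always continuously differentiable. Where it is piecewise twice continuously differentiable, it satisfies super contact across oblique boundaries inside the learning region. In the choice between two heterogeneous alternatives, we find an open set of parameters for which, from suitable priors, the only optimal strategy circles a rectangle of beliefs until a decision is reached. No ranking of the alternatives by indices of their current beliefs describes this behavior.

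**Keywords:** *Sequential Learning; Attention Allocation; Optimal Stopping; Index Policies; Smooth Pasting*

**JEL Classification:** C61, D81, D83

## 1. Introduction

Someone facing an important choice usually has more than one thing to find out. A firm choosing between two suppliers can audit one, break off to audit the other, and come back later. A buyer may be unsure about two attributes that matter for many products. With a single binary unknown, the best procedure has been known since Wald and Wolfowitz (1948): sample until the belief leaves an interval. With two unknowns the decision maker must also decide where to look, and this could depend on the evidence in complicated ways.

Ke and Villas-Boas (2019), henceforth KV, study this problem for alternatives with independent binary payoffs and Brownian signals.[^1] They solve it for two alternatives that differ only in their priors, when the outside option is either high or irrelevant. They also treat heterogeneous alternatives under an assumption on the shape of the solution. Their method is to conjecture a partition of the belief space and verify it. This leaves open what optimal learning looks like in general. They also ask whether the smoothness conditions behind the conjecture are necessary.

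We answer these questions for two sources. We allow any finite menu, any payoffs, any positive costs and noise levels, and any prior with full support.

Our main result, Theorem 1, is that optimal learning needs very little adaptation to the evidence. The decision maker runs at most one opening test, whose outcome selects one of two lists of further tests. Each test on a list has a decisive outcome, which ends the search, and an inconclusive outcome, which leads to the next test. The tests may be infinitesimal and finely interleaved, so a list is formally a curve in the belief space. After the opening test, two analysts could handle the two sources without sharing their data. They would need only to keep pace with each other and to announce when one of them reaches a decisive outcome.

The theorem replaces a second-order free boundary problem with a deterministic control problem. We derive necessary conditions for that problem, which include KV's differential equations. We do not obtain a closed form for the best list at every parameter value. Theorem 2 shows that smooth pasting always holds. It also shows that a piecewise smooth value function satisfies super contact across every boundary in the learning region that is neither horizontal nor vertical.

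A list need not make progress. Theorem 3 gives an open set of parameters in KV's own model for which, from suitable priors, the unique optimal strategy repeats four tests in a loop. After each lap the decision maker holds exactly her initial beliefs. This rules out any priority rule based on an index of each alternative's current belief, even if the indices are tailored to the problem.

Our work belongs to the literature on search and bandits. Gittins (1979) and Weitzman (1979) obtain index rules, and Glazebrook (1979) gives sufficient conditions for them to survive an option to stop. Ke et al. (2016) study gradual search with constant informativeness. Fudenberg et al. (2018) and Liang et al. (2022) obtain allocations that do not depend on the signals, for classes of Gaussian priors. Nikandrova and Pancs (2018), Che and Mierendorff (2019) and Mayskaya (2019) assume Poisson signals. Mayskaya allows two correlated binary unknowns and general payoffs, as we do. In Poisson models beliefs move deterministically until news arrives, and Zhong (2022) shows that such signals are optimal when they can be designed freely. Our signals are Brownian, and a Poisson structure emerges from the optimal allocation of attention.

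The closest mathematical work is Mandelbaum et al. (1990). They solve the problem of switching between two Brownian motions in a rectangle, for special payoffs collected on its boundary. The objects that we call checklists have appeared in other fields as constructions for particular problems. They include the staircase laminates of Faraco (2003), their continuous versions (see Boros et al. 2013, who credit Kirchheim), and the buzzer protocol of Braverman et al. (2013) for the AND function. Our contribution is that this form is optimal for every problem in our class. The four-point geometry behind our cycle is known from Aumann and Hart (1986) and Tartar (1993), and it occurs in the conversations studied by Paes Leme et al. (2023). We show that it arises in an ordinary choice between two products. Smoothness results for a one-dimensional state are given by Strulovici and Szydlowski (2015) and Eeckhout and Weng (2015).

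Section 2 sets up the model, and Section 3 derives the optimal strategy and the smoothness conditions. Section 4 constructs the cycles. Section 5 treats switching costs and discounting, and Section 6 concludes. Proofs not given in the text are in the Appendix.

[^1]: Equation numbers and descriptions of KV refer to the June 2017 version of their paper.

## 2. Optimal Learning Problem

The state is $\theta=(\theta_1,\theta_2)\in\{0,1\}^2$. A decision maker (DM) chooses from a finite menu, in which option $j$ pays $\pi_j(\theta)$. After source $i$ has been sampled for a total time $t$, it has revealed the path up to $t$ of
$$\xi_i(t)=\theta_i t+\sigma_i B_i(t),$$
where $\sigma_i>0$ and $B_1,B_2$ are Brownian motions independent of each other and of $\theta$. Sampling source $i$ costs $c_i>0$ per unit of time.

A *strategy* consists of nondecreasing sampling times with $T_1(t)+T_2(t)=t$, a stopping time $\tau$, and a final choice. It must be nonanticipating in the sense of Mandelbaum (1987). In particular, the event $\{T_1(t)\le t_1,\,T_2(t)\le t_2\}$ is determined by the two signals up to $t_1$ and $t_2$. We require a finite expected duration, since the expected payoff is otherwise $-\infty$.

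Let $D=(0,1)^2$. For $x\in D$, write $x^\theta=\prod_i x_i^{\theta_i}(1-x_i)^{1-\theta_i}$. Every prior with full support can be written as
$$\Pr(\theta)=\frac{\rho_\theta\,x^\theta}{\rho(x)},\qquad \rho(x)\equiv\sum_\theta\rho_\theta\,x^\theta, \tag{1}$$
with weights $\rho_\theta>0$. We fix the weights and call $x$ the *belief*. Bayes' rule preserves the form (1). With $\ell(v)\equiv\ln\frac{v}{1-v}$, the belief evolves according to
$$\ell(x_i(t))=\ell(x_i)+\frac{\xi_i(T_i(t))-T_i(t)/2}{\sigma_i^2}. \tag{2}$$
KV's two-alternative model is the case $\rho\equiv1$ in which the menu contains an outside option and two alternatives, and the payoff of alternative $i$ depends only on $\theta_i$.

Unless we say otherwise, probabilities and expectations are taken under the independent prior $x^\theta$. Then $x_1(t)$ and $x_2(t)$ are continuous martingales with zero covariation, and
$$d\langle x_i\rangle=\sigma_i^{-2}x_i^2(1-x_i)^2\,dT_i$$
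(see the appendix of Jacka et al. 2011 for such time changes). Define
$$g_j(x)\equiv\sum_\theta\rho_\theta\,\pi_j(\theta)\,x^\theta,\qquad g\equiv\max_j g_j.$$
The DM's maximal expected payoff under the prior (1) is $V(x)/\rho(x)$, where
$$V(x)=\sup\ \mathrm E\left[g(x(\tau))-\sum_i c_i\int_0^\tau\rho(x(t))\,dT_i(t)\right]. \tag{3}$$

As in Morris and Strack (2019), the expected cost can be expressed through the terminal belief. Let $k_i\equiv2c_i\sigma_i^2$ and
$$\Psi(x)\equiv\sum_\theta\rho_\theta\,x^\theta\sum_i k_i(2\theta_i-1)\,\ell(x_i). \tag{4}$$
This function is bounded below and tends to $+\infty$ at the boundary of $D$. Differentiation gives
$$\Psi_{x_ix_i}(x)=\frac{k_i\,\rho(x)}{x_i^2(1-x_i)^2}. \tag{5}$$
Set $G\equiv g-\Psi$ and $W\equiv V-\Psi$. The *stopping region* is $S\equiv\{x\in D:W(x)=G(x)\}$. A function is *separately concave* if it is concave in each coordinate.

**LEMMA 1:** *The expectation in (3) equals $\Psi(x)+\mathrm E[G(x(\tau))]$ for every strategy. The function $W$ is the smallest separately concave function on $D$ that lies above $G$. The function $V$ is bounded, separately convex and continuously differentiable.*

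## 3. Optimal Learning Strategy

A *test* of source $i$ samples that source alone until $x_i$ reaches one of two thresholds in $(0,1)$, one on each side of its current value. The test is *void* if a threshold equals the current value.

### Learning on a Grid

The main idea is easiest to see when thresholds are restricted to a finite product grid $\Gamma\subset D$. Let $W^\Gamma$ be the smallest function on $\Gamma$ that lies above $G$ and is concave along every row and column.

Call a grid point *stopping* if $W^\Gamma=G$ there. Call it *$i$-flat* if it has a neighbor on each side in direction $i$ and $W^\Gamma$ is affine on these three points. A point that is not stopping is flat in at least one direction, because otherwise $W^\Gamma$ could be lowered there. The *$i$-segment* of an $i$-flat point is the longest segment through it in direction $i$ on which $W^\Gamma$ is affine. The endpoints of an $i$-segment are not $i$-flat.

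Suppose that $x$ is neither stopping nor 1-flat, so that it is 2-flat. We claim that an endpoint of its 2-segment is stopping. If not, both endpoints are 1-flat. The column of $x$ then has neighboring columns $x_1^-<x_1<x_1^+$. Write $x_1=\alpha x_1^-+(1-\alpha)x_1^+$ and consider
$$\delta(v)=W^\Gamma(x_1,v)-\alpha W^\Gamma(x_1^-,v)-(1-\alpha)W^\Gamma(x_1^+,v).$$
Concavity along rows gives $\delta\ge0$. Along the 2-segment, $\delta$ is convex, being an affine function minus two concave ones. It vanishes at both endpoints, so it vanishes at $x_2$. Hence $x$ is 1-flat, a contradiction.

Now start from a point $x^0$ that is not 1-flat. If it is not stopping, the claim provides a test of source 2 with a stopping endpoint $z^0$. The other endpoint $x^1$ is not 2-flat. If $x^1$ is not stopping, the same argument provides a test of source 1 with a stopping endpoint $z^1$ and another endpoint $x^2$, and so on. We call this sequence an *alternating list*. The DM stops upon reaching some $z^k$, or some $x^k$ that is stopping.

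Each test preserves the expectation of $W^\Gamma$. It also ends the search with probability at least the smallest grid spacing. If the initial point is 1-flat, one test along its 1-segment leads to a point that is not 1-flat. We have proved the following, without using any property of $G$.

**LEMMA 2:** *From any $x\in\Gamma$, the value $\mathrm E[G(x(\tau))]=W^\Gamma(x)$ is attained by a possibly void test of source 1, followed by an alternating list that depends on its outcome.*

Intuitively, a DM who is sure to return to source 1 loses nothing by staying with it a little longer. She has a strict reason to leave only if source 2 might settle the matter. A test has just two outcomes, so at most one of them leads to more learning. Jacka et al. (2011) use a related interchange argument to guess a value function.

### Checklists

As the grid is refined, the tests may become infinitesimal. The following definition describes their limit.

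**DEFINITION:** A *checklist* starting at $x$ has three parts.

1. A *route* $m:[0,L)\to D$, where $0\le L\le\infty$ and $m(0)=x$. The route is Lipschitz, with $|m_1'|+|m_2'|=1$ almost everywhere. Each coordinate is monotone near every *stage* $s\in[0,L)$.

2. Borel *targets* $z_i(s)\in(0,1)$, defined when $m_i'(s)\ne0$, with $(z_i-m_i)m_i'<0$. On compact sets of stages, $z_i$ stays away from $0$, $1$ and $m_i$. Write $Z^1=(z_1,m_2)$ and $Z^2=(m_1,z_2)$, and set
$$\lambda_i\equiv-\frac{m_i'}{z_i-m_i},\qquad q(s)\equiv\exp\left(-\int_0^s(\lambda_1+\lambda_2)\right), \tag{6}$$
with $\lambda_i=0$ when $m_i'=0$.

3. If $q(L)>0$, a possibly void *final test* at $m(L)\equiv\lim_{s\uparrow L}m(s)$, which must lie in $D$. When $L=0$, the checklist consists only of a final test at $x$.

Since $\lambda_1+\lambda_2\ge1$, the case $q(L)>0$ requires $L<\infty$.

A checklist is carried out as follows. Split the stages into consecutive intervals on which both coordinates are monotone. Source $i$ works through these intervals in order, and within each it *passes stage $s$* when its belief first reaches $m_i(s)$. The DM always samples the source that is at the earlier stage. She stops when that source's belief reaches the target for its current stage. If both sources pass every stage, she runs the final test and stops. She then takes the best option given her belief.

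**LEMMA 3:** *These instructions are nonanticipating. Both sources pass stage $s$ without a stop with probability $q(s)$, and the belief is then $m(s)$. Source $i$ ends the search during the stages $ds$ with probability $q(s)\lambda_i(s)\,ds$, and the belief is then $Z^i(s)$.*

For a checklist with finite expected duration, it follows that
$$\mathrm E[G(x(\tau))]=\int_0^L q(s)\sum_i\lambda_i(s)\,G(Z^i(s))\,ds+q(L)\,G_L, \tag{7}$$
where $G_L$ is the expectation of $G$ after the final test. Moreover, (6) can be written as
$$m'=-\sum_i\lambda_i\,(Z^i-m). \tag{8}$$
This is the law of motion of a belief that is waiting for Poisson news, where news of type $i$ arrives at rate $\lambda_i$ and moves the belief to $Z^i$.

Let $\Lambda(x)$ be the supremum of (7) over checklists that start at $x$ and have finite expected duration. Finding $\Lambda$ is a deterministic control problem.

### Optimality of Checklists

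**THEOREM 1:** *In the two-source problem of Section 2, for every finite menu and every prior with full support, some optimal strategy consists of a possibly void test of source 1, followed by a checklist that depends only on the outcome of that test. Consequently,*
$$V(x)=\Psi(x)+\max\left\{\alpha\Lambda(x_1^-,x_2)+(1-\alpha)\Lambda(x_1^+,x_2)\right\}, \tag{9}$$
*where the maximum is over $\alpha\in[0,1]$ and $x_1^\pm\in(0,1)$ with $\alpha x_1^-+(1-\alpha)x_1^+=x_1$. The checklists can be chosen so that each $Z^i(s)$ lies in $S$ and $W$ is affine between $m(s)$ and $Z^i(s)$.*

KV's solution for a high outside option is an example. When both alternatives are under consideration, the route lowers the higher belief to the diagonal and then runs down the diagonal. The targets lie on the adoption boundaries. Their strategy of learning about the worse alternative corresponds to a route that runs up the diagonal, with targets reached through bad news.

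After the opening test, the stage of a source acts as an index that depends only on that source's own signals. Unlike a Gittins index, it is constructed from the entire decision problem, and it may depend on the path of the signal.

The next result restricts the route. Say that source $i$ is *active* at stage $s$ if $\lambda_i(s)>0$.

**PROPOSITION 1:** *Consider a checklist with the properties in the last sentence of Theorem 1, and let $w(s)=W(m(s))$. At almost every stage, $G$ is differentiable at the target of each active source, and*
$$w=G(Z^i)+G_{x_i}(Z^i)(m_i-z_i)\quad\text{for each active } i, \tag{10}$$
$$w'=\sum_{i\text{ active}}G_{x_i}(Z^i)\,m_i'. \tag{11}$$
*At almost every stage at which both sources are active,*
$$\left[G_{x_2}(Z^1)-G_{x_2}(Z^2)\right](z_2-m_2)=\left[G_{x_1}(Z^2)-G_{x_1}(Z^1)\right](z_1-m_1). \tag{12}$$

When both sources are active, these are four equations in the five functions $m_1,m_2,z_1,z_2,w$. The normalization of the stage supplies the fifth. Only the known function $G$ enters them. In KV's model, if target $i$ leads to adopting alternative $i$, then (12) is their condition (37) with equality. On the diagonal of their homogeneous model, (10) and (11) give their equation (27).

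### Smoothness Conditions

By Lemma 1, $u_i\equiv-W_{x_ix_i}$ satisfies $0\le u_i\le\Psi_{x_ix_i}$ as a distribution, so it is a locally bounded function. By (5),
$$c_i\,\rho(x)-\frac{x_i^2(1-x_i)^2}{2\sigma_i^2}\,V_{x_ix_i}=\frac{x_i^2(1-x_i)^2}{2\sigma_i^2}\,u_i.$$
Thus $u_i$ measures the loss from sampling source $i$ in the Hamilton–Jacobi–Bellman equation.

**THEOREM 2:** *Consider the two-source problem of Section 2.*

*(i) If $V(x)=g_j(x)$, then $\nabla V(x)=\nabla g_j(x)$.*

*(ii) On $D\setminus S$, $W_{x_1x_1x_2x_2}\le0$ as a distribution. Hence, for almost every $x_2$, the function $u_2(\cdot,x_2)$ agrees almost everywhere with a convex function on each interval contained in $D\setminus S$. The same holds with the sources interchanged.*

*(iii) Suppose that a $C^1$ curve passes through $x\in D\setminus S$ with a tangent that is neither horizontal nor vertical. Suppose also that, near $x$, $V$ is $C^2$ up to the curve on each side. Then the two Hessians of $V$ agree at $x$.*

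By part (ii), along almost every horizontal interval in the learning region, the beliefs at which source 2 is optimal form an interval. The restriction on the tangent in part (iii) is needed. In KV's solution for a high outside option, $V_{x_2x_2}$ jumps across the horizontal line at which alternative 2 enters the consideration set.

## 4. Cycles of Attention

We now return to KV's model. There are two independent alternatives, and alternative $i$ pays $\beta_i$ or $-\beta_i$. The outside option is strictly worse than all of these payoffs. In the centered beliefs $y_i=2x_i-1$,
$$g=\max\{\beta_1y_1,\beta_2y_2\},\qquad\Psi=k_1\phi(y_1)+k_2\phi(y_2),\qquad\phi(v)\equiv v\ln\frac{1+v}{1-v}.$$
For $-1<v_0<v_1<1$, define
$$\kappa(v_0,v_1)\equiv\frac{\int_{v_0}^{v_1}(v-v_0)\phi''(v)\,dv}{(v_1-v_0)\int_{v_0}^{v_1}\phi''(v)\,dv},\qquad\text{where }\ \phi''(v)=\frac4{(1-v^2)^2}.$$

Take any $0<a<\bar a<1$ and $0<b<1$. Since $\phi''$ increases with $|v|$, we have $\kappa(-a,\bar a)\in(1/2,1)$. Also, $\kappa(b,v)$ tends to $1/2$ as $v\downarrow b$ and to $1$ as $v\uparrow1$. We can therefore choose $\bar b\in(b,1)$ with $\kappa(b,\bar b)=\kappa(-a,\bar a)$. Set
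$$
\begin{aligned}
k_1&=\frac{\bar b-b}{\phi'(\bar a)-\phi'(-a)}, &\qquad \beta_1&=2\left[k_1\phi'(\bar a)+b\right],\\
k_2&=\frac{\bar a+a}{\phi'(\bar b)-\phi'(b)}, &\qquad \beta_2&=2\left[k_2\phi'(b)+\bar a\right].
\end{aligned}\tag{13}
$$
Consider the following loop around the rectangle $R=[-a,a]\times[-b,b]$.

| At belief | Learn about | Stop at | And adopt | Otherwise continue at |
|---|---|---|---|---|
| $(a,-b)$ | 1 | $(\bar a,-b)$ | 1 | $(-a,-b)$ |
| $(-a,-b)$ | 2 | $(-a,-\bar b)$ | 1 | $(-a,b)$ |
| $(-a,b)$ | 1 | $(-\bar a,b)$ | 2 | $(a,b)$ |
| $(a,b)$ | 2 | $(a,\bar b)$ | 2 | $(a,-b)$ |

**THEOREM 3:** *Under the parameters (13):*

*(i) From each corner of $R$, the loop is the unique optimal strategy.*

*(ii) From the interior of $R$, no checklist is optimal. The opening test in Theorem 1 therefore cannot be dropped.*

*(iii) After any sufficiently small change in payoffs, costs, noise levels and the weights $\rho_\theta$, (i) and (ii) hold for a nearby rectangle and nearby targets.*

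For example, take $a=b=0.2$ and $\bar a=0.6$. Then $\bar b\approx0.604$, $(k_1,k_2)\approx(0.099,0.323)$ and $(\beta_1,\beta_2)\approx(1.05,1.73)$. The two probabilities of a high payoff circle the square $[0.4,0.6]^2$. The DM completes each lap with probability about $1/16$, and she is then exactly where she began.

The loop has a natural reading. While the DM favors alternative 1, she seeks good news about it and then bad news about its rival. If both attempts fail, she comes to favor alternative 2 and tries to confirm that choice in the same two ways.

Her priorities are intransitive. Suppose that she learned about alternative 1 exactly when $I_1(y_1)\ge I_2(y_2)$, for some functions $I_1$ and $I_2$. The four corners would require
$$I_1(a)\ge I_2(-b)>I_1(-a)\ge I_2(b)>I_1(a),$$
which is impossible. The same contradiction arises if ties go to alternative 2.

## 5. Extensions

### 5.1. Switching Costs

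A checklist may switch between the sources infinitely often. Little is lost by switching rarely.

**PROPOSITION 2:** *In the two-source problem of Section 2, there is a constant $K$ with the following property. For every $x\in D$ and $h\in(0,1]$, some opening test followed by an alternating list attains at least $V(x)-Kh^2$ in (3). In every state, it uses at most $K/h$ tests in expectation.*

Taking $h=\gamma^{1/3}$ shows that a charge of $\gamma\le1$ per switch lowers the DM's value by at most a constant times $\gamma^{2/3}$. Braverman et al. (2013) obtain the corresponding inverse-square rate in the number of rounds for the AND function.

### 5.2. Time Discounting

Because Lemma 2 holds for any $G$, it also applies when impatience replaces the flow costs. For this case we prove approximate optimality.

**PROPOSITION 3:** *Suppose that $c_1=c_2=0$, that $g\ge0$, and that the payoff is discounted at rate $r>0$, with never stopping worth zero. For every prior with full support and every $\varepsilon>0$, some opening test followed by an alternating list is $\varepsilon$-optimal.*

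## 6. Conclusion

With two binary unknowns and Brownian signals, an optimal learner needs only one contingent change of plan. After it, she follows a fixed route until some piece of evidence is decisive. This holds for every finite menu and every prior with full support, and the route can be a closed loop.

The argument relies on there being exactly two sources. With three, a DM who leaves the first source for the second may go on to the third after either outcome. The optimal rule of Jacka et al. (2011) for a majority decision behaves in this way. What replaces a checklist in that setting remains open.

## APPENDIX

Throughout, $K$ denotes a constant that may change from line to line.

### Proof of Lemma 1

*Step 1: The cost identity.* Given $\theta$, equation (2) writes $\ell(x_i(t))-\ell(x_i)$ as $\pm T_i(t)/(2\sigma_i^2)+B_i(T_i(t))/\sigma_i$. Doob's inequality gives
$$\mathrm E\sup_{t\le\tau}\left|\ell(x_i(t))-\ell(x_i)\right|\le K(1+\mathrm E\tau). \tag{i}$$
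We also have $|\Psi|+|G|\le K(1+|\ell(x_1)|+|\ell(x_2)|)$.

By (5) and Itô's formula, $\Psi(x(t))-\sum_ic_i\int_0^t\rho\,dT_i$ is a local martingale. Stop it upon exit from a compact subset of $D$, and let these subsets exhaust $D$. Dominated convergence, justified by (i), and monotone convergence show that the expected cost is $\mathrm E[\Psi(x(\tau))]-\Psi(x)$.

*Step 2: An upper bound.* Let $W^*$ be the infimum of all separately concave functions above $G$. It is separately concave, and $G\le W^*\le\sup G<\infty$. A locally bounded, separately concave function is locally Lipschitz, with a constant controlled by its local bound. This follows from the one-dimensional estimate along each axis.

Mollification preserves separate concavity, and the two beliefs have zero covariation. Itô's formula therefore shows that $W^*(x(t))$ is a local supermartingale. Using (i), we obtain $\mathrm E[G(x(\tau))]\le W^*(x)$. Hence $W\le W^*$.

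*Step 3: Approximation by grids.* Let $\Gamma_n$ be any grids whose coordinates become dense in $(0,1)$. Extend $W^{\Gamma_n}$ bilinearly on each cell, and call the extension $W^n$. It is separately concave. From a point in a cell, two tests lead to the corners of the cell with the bilinear weights. Together with Lemma 2, this gives $W^n\le W$.

The functions $W^n$ are locally uniformly bounded, and hence locally uniformly Lipschitz. Any subsequential limit is separately concave and lies above $G$, so it is at least $W^*$. Therefore $W=W^*$, and
$$W^n\le W,\qquad W^n\to W\ \text{ locally uniformly.} \tag{ii}$$

*Step 4: Regularity.* Clearly $g\le V\le\sup g$. A strategy described in terms of the signals can be used at every prior, and its weighted payoff is affine in each $x_i$. Hence $V$ is separately convex.

Since $V-\Psi$ is separately concave and $\Psi$ is smooth, both partial derivatives of $V$ exist everywhere. They are jointly continuous, because pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their derivatives (Rockafellar 1970, Theorem 25.7). This kind of regularity for envelopes is familiar from Ball et al. (2000). ∎

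### Proof of Lemma 3

The construction for each source is of the type introduced by Azéma and Yor (1979). By the strong Markov property, it suffices to treat one interval $[s_0,s_1]$ on which both coordinates of the route are monotone.

Let $Y_i$ be the belief of source $i$ as a function of its own sampling time, started at $m_i(s_0)$. The processes $Y_1$ and $Y_2$ are independent. Each is a time change, at a positive rate, of a Brownian motion run until it leaves $(0,1)$. Let $\tau_i(s)$ be the first time at which $Y_i=m_i(s)$. Suppose that $m_i$ is nonincreasing; the other case is symmetric.

We use the following consequence of the theorems of Lévy and Itô (Revuz and Yor 1999, Chapters VI and XII). A Brownian motion spends zero time at its running minimum. Its excursions above that minimum, labeled by their starting level $v$, form a Poisson point process. Those that rise by at least $d$ occur at rate $dv/d$.

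The stages at which $m_i'$ vanishes or fails to exist are mapped by $m_i$ to a null set of levels. Almost surely, then, every excursion from a level on the route occurs at a stage with a well-defined target. Changing variables from levels to stages, excursions that reach their target occur at rate $|m_i'|/|z_i-m_i|=\lambda_i$. An excursion of $Y_i$ that never returns tends to $1$, so it reaches its target in finite time.

The process $\tau_i$ increases only by jumps, which are the durations of the excursions. It has no jump at any fixed stage, almost surely. By independence, $\tau_1$ and $\tau_2$ have no common jump. Let $(T_1,T_2)$ trace the curve $s\mapsto(\tau_1(s),\tau_2(s))$, with each jump filled in by sampling the source that jumps.

This is the standard priority allocation for two monotone index processes, each adapted to its own source, and it is nonanticipating (Mandelbaum 1987). Here the index of a source is the last stage it has passed. During an excursion of one source at stage $s$, the other source's belief stays on the route at stage $s$. The first stages at which the two sources reach a target are independent, with hazard rates $\lambda_1$ and $\lambda_2$. The lemma follows. ∎

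### Proof of Theorem 1

Fix $x$, and take grids $\Gamma_n$ that contain $x$ and become dense. We pass to the limit in Lemma 2.

*Step 1: Affine segments stay away from the boundary.* Fix a compact set in $D$. Consider a horizontal or vertical segment that meets it and on which $W$, or $W^n$ with $n$ large, is affine. These functions are uniformly bounded and uniformly Lipschitz near the compact set. The affine function is therefore at least $-K$ on the entire segment.

Since $W^n\le W=V-\Psi$ and $V$ is bounded, the segment lies in a fixed sublevel set of $\Psi$. This set is a compact subset of $D$.

*Step 2: Decisive directions.* Let $e_1,e_2$ be the unit vectors. For $e\in\{\pm e_1,\pm e_2\}$, let $A_e$ be the set of $p\in D$ such that, for some $d\ge0$, the point $p+de$ lies in $S$ and $W$ is affine between $p$ and $p+de$. Define $A_e^n$ in the same way, using $W^n$ and the stopping points of $\Gamma_n$. By Step 1 and (ii), $A_e$ is closed in $D$, and along any subsequence
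$$p^n\in A_e^n,\quad p^n\to p\in D\quad\Longrightarrow\quad p\in A_e. \tag{iii}$$

Let $F=\bigcup_i(A_{e_i}\cap A_{-e_i})$. This set is closed in $D$ and contains $S$. At $p\in F\setminus S$, the two affine pieces have the same slope, because $W$ is differentiable. Hence, from every $p\in F$, a single possibly void test ends in $S$ and attains $\mathrm E[G]=W(p)$.

*Step 3: The opening test.* By Step 1, the endpoints of the opening tests in Lemma 2 converge along a subsequence to points of $D$. The segment between the two limits contains $x$, and $W$ is affine on it. It suffices to construct, from each limit $p$, a checklist that attains $W(p)$. Formula (9) then follows from $\Lambda\le W$ and the concavity of $W$ in $x_1$.

*Step 4: The route.* Take the alternating lists whose starting points converge to $p$. Let $m^n$ be the polygonal path through the successive points $x^0,x^1,\dots$ of the $n$th list. Parametrize it by length, and hold it constant if it ends at a stopping point. Whenever $m^n$ moves in direction $-e$, it lies in $A_e^n$.

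Along a subsequence, $m^n$ converges locally uniformly to a Lipschitz path $m:[0,\infty)\to[0,1]^2$ with $m(0)=p$. Define
$$L=\inf\{s:m(s)\notin D\setminus F\}.$$
If $L=0$, Step 2 completes the construction.

Otherwise, fix $s<L$. For each $i$ there is a sign $\epsilon_i$ such that $m(s)\notin A_{\epsilon_ie_i}$. By (iii), some neighborhood of $m(s)$ misses both sets $A^n_{\epsilon_ie_i}$ for all large $n$. In particular, it contains no stopping point of $\Gamma_n$.

On a fixed interval around $s$, therefore, the path $m^n$ has not ended and moves only in the directions $\epsilon_1e_1$ and $\epsilon_2e_2$. Each $\epsilon_im_i^n$ is nondecreasing there, and their sum grows at rate one. Both properties pass to the limit. Thus $m$ is a route on $[0,L)$.

*Step 5: The targets.* Suppose that $m_i'(s)\ne0$, so that its sign is $\epsilon_i$. There are stages $s_n\to s$ at which $m^n$ moves in direction $\epsilon_ie_i$. By (iii), $m(s)\in A_{-\epsilon_ie_i}$.

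Let $Z^i(s)$ be the first point of $S$ on the ray from $m(s)$ in direction $-\epsilon_ie_i$. Then $W$ is affine between $m(s)$ and $Z^i(s)$. Since $S$ is closed and the route avoids it, the target is Borel and stays locally away from $m_i$. By Step 1, it also stays locally away from $0$ and $1$.

*Step 6: The payoff.* By (8), for almost every $s$,
$$\frac d{ds}\left[q\,W(m)\right]=-q\sum_i\lambda_i\left[W(m)+W_{x_i}(m)(z_i-m_i)\right]=-q\sum_i\lambda_iW(Z^i). \tag{iv}$$
For $s<L$, let $\tau^s$ be the time at which the DM either reaches a target or completes stage $s$. Lemma 3 and (iv) give
$$\mathrm E[W(x(\tau^s))]=W(p).$$

Until $\tau^s$ the belief stays in a compact set. Itô's formula for $\Psi$ then shows that $\tau^s$ has finite expectation and that the expected cost is
$$\mathrm E[\Psi(x(\tau^s))]-\Psi(p)=\mathrm E[V(x(\tau^s))]-V(p)\le2\sup|V|.$$
This bound does not depend on $s$. Hence $\tau^L\equiv\lim_{s\uparrow L}\tau^s$ has finite expectation. By (i) and dominated convergence, $\mathrm E[W(x(\tau^L))]=W(p)$.

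If $q(L)=0$, a target is reached almost surely, and $W=G$ there. If $q(L)>0$, then $L<\infty$, and with positive probability all stages are passed in finite time. Beliefs cannot reach the boundary of $D$ in finite time, so $m(L)\in D$. The definition of $L$ then gives $m(L)\in F$, and we append the test from Step 2. In both cases the checklist attains $\mathrm E[G]=W(p)$. ∎

### Proof of Proposition 1

At a point of $S$, the function $G$ is squeezed between $W$ and some $g_j-\Psi$, with equality at that point. So $G$ is differentiable there, with $\nabla G=\nabla W$.

Let $P(s)=\nabla W(m(s))$. Since $W$ is affine between $m$ and $Z^i$, we have $P_i=G_{x_i}(Z^i)$ for each active source. This gives (10) and (11).

For (12), fix $s_0<s_1<L$ and a small vector $\eta$. The calculation in (iv), combined with separate concavity, gives
$$\Big[q(s)\,W(m(s)+\eta)\Big]_{s_0}^{s_1}+\int_{s_0}^{s_1}q\sum_i\lambda_iW(Z^i+\eta)\,ds\le0,$$
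with equality at $\eta=0$. The gradient in $\eta$ therefore vanishes at zero. It follows that $P$ is locally absolutely continuous, with
$$P'=\sum_i\lambda_i\left[P-\nabla G(Z^i)\right]\quad\text{almost everywhere.}$$

Take a stage $s$ at which this holds and both sources are active. Then $P_1'=\lambda_2[G_{x_1}(Z^1)-G_{x_1}(Z^2)]$. Holding $z_1=z_1(s)$ fixed, define
$$f(t)=W(m(t))+P_1(t)\,(z_1-m_1(t))-W(z_1,m_2(t)).$$
Concavity in $x_1$ gives $f\ge0$, and $f(s)=0$. Hence
$$0=f'(s)=\left[G_{x_2}(Z^2)-G_{x_2}(Z^1)\right]m_2'+P_1'\,(z_1-m_1).$$
Substituting $m_2'=-\lambda_2(z_2-m_2)$ and dividing by $\lambda_2$ gives (12). ∎

### Proof of Theorem 2

*Part (i).* The function $V-g_j$ is differentiable and nonnegative, so its gradient vanishes wherever it equals zero.

*Part (ii).* Use uniform grids with spacing $h=2^{-n}$, and let $\Delta_i$ be the centered second difference in direction $i$. By the convergence in (ii), a given compact subset of $D\setminus S$ contains no stopping point of $\Gamma_n$ when $n$ is large. At each grid point $p$ in this set, either $\Delta_1W^n(p)=0$ or $\Delta_2W^n(p)=0$. In the first case,
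$$\Delta_2\Delta_1W^n(p)=\Delta_1W^n(p+he_2)+\Delta_1W^n(p-he_2)\le0.$$
The second case gives the same inequality, because $\Delta_1$ and $\Delta_2$ commute.

Multiply by $h^{-2}$ times a nonnegative smooth function with compact support in $D\setminus S$. Sum by parts and let $n\to\infty$. This gives $W_{x_1x_1x_2x_2}\le0$, that is, $\partial_{x_1}^2u_2\ge0$.

Now test this inequality against products $\chi_1(x_1)\chi_2(x_2)$ supported in rational rectangles inside $D\setminus S$, with $\chi_1$ in a countable dense family of nonnegative test functions. For almost every $x_2$, we find that $u_2(\cdot,x_2)$ has a nonnegative second distributional derivative on the section of $D\setminus S$. This is the stated convexity.

*Part (iii).* Horizontal lines near $x$ cross the curve transversally. On almost every such line, $u_2$ agrees almost everywhere with a continuous function, so its one-sided limits at the curve coincide. By continuity along the curve, the jump $J$ in the Hessian at $x$ has $J_{22}=0$.

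Since $\nabla V$ is continuous across the curve, differentiating along it gives $Jt=0$, where $t$ is the tangent vector. As $t_1\ne0$ and $J$ is symmetric, we obtain first $J_{12}=0$ and then $J_{11}=0$. ∎

### Proof of Theorem 3

*Step 1: Two critical points of equal height.* Define
$$H(v,t)=k_1\phi(v)+k_2\phi(t)+vt-\tfrac12\beta_1v-\tfrac12\beta_2t.$$
By (13), both $(\bar a,b)$ and $(-a,\bar b)$ are critical points of $H$. Taylor's formula with integral remainder gives
$$H(-a,b)-H(\bar a,b)=k_1\int_{-a}^{\bar a}(v+a)\phi''(v)\,dv=\kappa(-a,\bar a)(\bar a+a)(\bar b-b),$$
$$H(-a,b)-H(-a,\bar b)=k_2\int_b^{\bar b}(v-b)\phi''(v)\,dv=\kappa(b,\bar b)(\bar a+a)(\bar b-b).$$
So $H$ takes the same value $H^*$ at the two points.

*Step 2: They are the only global minima.* Let $\psi:\mathbb R\to(-1,1)$ be the inverse of $\phi'$, and set
$$t(v)=\psi\left(\frac{\beta_2/2-v}{k_2}\right),\qquad N(v)=\psi\left(\frac{\beta_1/2-t(v)}{k_1}\right).$$
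The function $\underline H(v)\equiv\min_tH(v,t)=H(v,t(v))$ has derivative $k_1[\phi'(v)-\phi'(N(v))]$. This derivative has the sign of $v-N(v)$.

We count its zeros with the Schwarzian derivative, as in Singer (1978). For a smooth $f$ with $f'\ne0$, put $\mathcal Sf=-2|f'|^{1/2}(|f'|^{-1/2})''$. The chain rule is
$$\mathcal S(f_1\circ f_2)=\left((\mathcal Sf_1)\circ f_2\right)(f_2')^2+\mathcal Sf_2.$$
Since $(\phi'')^{-1/2}=(1-v^2)/2$, we have $\mathcal S\phi'>0$. Hence $\mathcal S\psi<0$ and $\mathcal SN<0$. As $N'>0$, the function $(N')^{-1/2}$ is strictly convex, so $N'=1$ at no more than two points.

The function $v-N(v)$ vanishes at $-a$ and at $\bar a$. By Rolle's theorem applied to $\underline H$, it also vanishes at a point between them. Its derivative then vanishes strictly inside each of the two gaps, and so nowhere else. These three zeros are therefore the only ones, and they are simple.

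Since $v-N(v)<0$ near $-1$, the successive signs are $-,+,-,+$. Thus $H\ge H^*$, with equality only at $(\bar a,b)$ and $(-a,\bar b)$. At both points $\underline H''>0$ and $H_{tt}>0$, so the Hessian of $H$ is positive definite.

*Step 3: Optimality.* Let
$$M(y)=\tfrac12(\beta_1y_1+\beta_2y_2)-y_1y_2-H^*.$$
Because $\phi$ is even,
$$M-(g_1-\Psi)=H(y_1,-y_2)-H^*,\qquad M-(g_2-\Psi)=H(-y_1,y_2)-H^*.$$
So $M\ge G$, with equality exactly at the four targets in the table. At each target, the alternative listed there is the unique best choice.

The function $M$ is affine in each coordinate, so $M(y(t))$ is a bounded martingale under every strategy. Hence $\mathrm E[G]\le M(y)$, with equality exactly when the terminal belief is almost surely one of the four targets.

The loop achieves this from the boundary of $R$. From the interior, a test of source 1 with thresholds $\pm a$ leads to the boundary. Thus $V=\Psi+M$ on $R$. A strategy starting in $R$ is optimal if and only if it ends at the four targets and makes the listed choices.

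*Step 4: Uniqueness.* Start at $(a,-b)$ and take any optimal strategy. Following Tartar (1993), consider
$$(y_1+a)^+(-b-y_2)^+.$$
This function is bounded, nonnegative and separately convex, and it vanishes at all four targets. Along the strategy it is a nonnegative submartingale with terminal value zero, so it is zero throughout.

Thus $y_2\ge-b$ until $y_1$ first reaches $-a$. Up to that time, $y_2+b$ is a nonnegative martingale that starts at zero. It is therefore constant, and source 2 is not sampled.

Before $y_1$ reaches $-a$, the DM can stop only at $(\bar a,-b)$. She must stop upon reaching that point, because the martingale $y_1$ has terminal value at most $\bar a$ and so cannot move again. This is the first row of the table.

The other rows follow in the same way from the functions $(-a-y_1)^+(b-y_2)^+$, $(a-y_1)^+(y_2-b)^+$ and $(y_1-a)^+(y_2+b)^+$. Applying these arguments at successive visits to the corners proves part (i).

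A checklist that starts in the interior of $R$ stops, with positive probability, at a belief that shares a coordinate with an interior point of $R$. None of the four targets has this property. This proves part (ii).

*Step 5: Robustness.* Perturb the parameters, and let $\widetilde M$ be a linear combination of $1,y_1,y_2,y_1y_2$ close to $M$. Near each target, the corresponding function $\widetilde M-(g_j-\Psi)$ has a unique minimum, which depends smoothly on the data because the Hessian is positive definite. Outside fixed small neighborhoods of their respective targets, these two functions stay positive. This follows from compactness and the uniform growth of $\Psi$ at the boundary.

The Jacobian of the four minimum values with respect to the coefficients of $\widetilde M$ has rows $(1,y_1,y_2,y_1y_2)$, evaluated at the targets. To see that it is invertible, suppose that a combination of these four functions vanishes at all the targets. The targets are symmetric about the origin, so its even and odd parts vanish there separately. The even part is zero because $-\bar ab\ne a\bar b$. The odd part is zero because $(\bar a,-b)$ and $(a,\bar b)$ are linearly independent.

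The implicit function theorem now gives an $\widetilde M$ that lies above the perturbed $G$ and touches it at exactly four nearby points. Their coordinates are in the same strict order as before. The horizontal lines through the leftmost and rightmost points, and the vertical lines through the other two, bound the new rectangle. Steps 3 and 4 use only this configuration, which proves part (iii). ∎

### Proof of Proposition 2

Consider the infinite grid of beliefs $p$ with $\ell(p_i)\in\ell(x_i)+h\mathbb Z$. Let $G^h$ be the bilinear interpolation of $G$ on it. From any belief, two tests reach this grid. They take expected time at most $Kh^2$, because log odds follow a Brownian motion with bounded drift. They do not lower the expectation of the separately convex function $g$. Hence $G^h\ge G-Kh^2$.

As finite rectangular parts $\Gamma$ exhaust the grid, the bilinear extensions of $W^\Gamma$ increase to a separately concave function above $G^h$. By Lemma 1, this limit is at least $W-Kh^2$. Choose $\Gamma\ni x$ with $W^\Gamma(x)\ge W(x)-2Kh^2$, and use the strategy of Lemma 2.

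It remains to count the tests. On $\Gamma$, the function $W^\Gamma+\Psi$ lies between $g$ and $V$, so it is uniformly bounded. Take a grid segment on which $W^\Gamma$ is affine. A test that runs from any of its grid points to its endpoints has expected cost equal to the expected increase of $W^\Gamma+\Psi$, which is at most $K$.

Start such a test from the grid point nearest the middle of the segment in log odds. Inequality (i) shows that the length of the segment in log odds is bounded, uniformly in $x$, $h$ and $\Gamma$.

Each test in the list thus takes place in a log-odds interval of bounded length, and it starts at least $h$ from its inconclusive end. In every state, it reaches the decisive end with probability at least $h/K$. The expected number of tests is at most $1+K/h$. ∎

### Proof of Proposition 3

We use the standard transformation that removes discounting (see Dayanik and Karatzas 2003). Let
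$$\alpha_i=\sqrt{1+8r\sigma_i^2},\qquad\omega(x)=\prod_i\frac{\cosh(\alpha_i\ell(x_i)/2)}{\cosh(\ell(x_i)/2)}\ge1,$$
and define new coordinates by $\ell(\tilde x_i)=\alpha_i\ell(x_i)$.

Consider the model in which $\ell(x_i(t))$ has the same volatility as before and drift $\pm\alpha_i/(2\sigma_i^2)$ per unit of sampling time. The two signs are independent, and sign $i$ is positive with probability $\tilde x_i$. Its posterior probability is then $\tilde x_i(t)$. By Girsanov's theorem, the likelihood ratio of this model to the original one is $e^{-rt}\omega(x(t))/\omega(x)$. Writing $\widetilde{\mathrm E}$ for its expectation, we have
$$\mathrm E\left[e^{-r\tau}g(x(\tau));\,\tau<\infty\right]=\omega(x)\,\widetilde{\mathrm E}\left[(g/\omega)(x(\tau));\,\tau<\infty\right].$$

The function $g/\omega$ is bounded, continuous and nonnegative. Its smallest separately concave majorant in the coordinates $\tilde x$ gives a nonnegative supermartingale, and so bounds the last expectation. As in Step 3 of the proof of Lemma 1, this majorant is the limit of its grid versions, on grids that contain the initial belief. By Lemma 2, each grid version is attained by an opening test and an alternating list. Thresholds for $\tilde x_i$ are also thresholds for $x_i$, which completes the proof. ∎

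## References

Robert J. Aumann and Sergiu Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

Jacques Azéma and Marc Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités*, XIII:90–115, 1979.

John M. Ball, Bernd Kirchheim, and Jan Kristensen. Regularity of quasiconvex envelopes. *Calculus of Variations and Partial Differential Equations*, 11:333–359, 2000.

Nicholas Boros, László Székelyhidi Jr., and Alexander Volberg. Laminates meet Burkholder functions. *Journal de Mathématiques Pures et Appliquées*, 100:687–700, 2013.

Mark Braverman, Ankit Garg, Denis Pankratov, and Omri Weinstein. From information to exact communication. *Proceedings of the 45th ACM Symposium on Theory of Computing*, 151–160, 2013.

Yeon-Koo Che and Konrad Mierendorff. Optimal dynamic allocation of attention. *American Economic Review*, 109(8):2993–3029, 2019.

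Savas Dayanik and Ioannis Karatzas. On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications*, 107(2):173–212, 2003.

Jan Eeckhout and Xi Weng. Common value experimentation. *Journal of Economic Theory*, 160:317–339, 2015.

Daniel Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'Institut Henri Poincaré C*, 20(5):889–909, 2003.

Drew Fudenberg, Philipp Strack, and Tomasz Strzalecki. Speed, accuracy, and the optimal timing of choices. *American Economic Review*, 108(12):3651–3684, 2018.

John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41:148–164, 1979.

Kevin D. Glazebrook. Stoppable families of alternative bandit processes. *Journal of Applied Probability*, 16:843–854, 1979.

Saul Jacka, Jon Warren, and Peter Windridge. Minimizing the time to a decision. *Annals of Applied Probability*, 21(5):1795–1826, 2011.

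T. Tony Ke, Zuo-Jun Max Shen, and J. Miguel Villas-Boas. Search for information on multiple products. *Management Science*, 62(12):3576–3603, 2016.

T. Tony Ke and J. Miguel Villas-Boas. Optimal learning before choice. *Journal of Economic Theory*, 180:383–437, 2019.

Annie Liang, Xiaosheng Mu, and Vasilis Syrgkanis. Dynamically aggregating diverse information. *Econometrica*, 90(1):47–80, 2022.

Avi Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Annals of Probability*, 15(4):1527–1556, 1987.

Avi Mandelbaum, Larry A. Shepp, and Robert J. Vanderbei. Optimal switching between a pair of Brownian motions. *Annals of Probability*, 18(3):1010–1033, 1990.

Tatiana Mayskaya. Dynamic choice of information sources. Working paper WP9/2019/05, Higher School of Economics, 2019.

Stephen Morris and Philipp Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

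Arina Nikandrova and Romans Pancs. Dynamic project selection. *Theoretical Economics*, 13(1):115–143, 2018.

Renato Paes Leme, Jon Schneider, Heyang Shang, and Shuran Zheng. Bayesian conversations. arXiv:2307.08827, first posted 2023.

Daniel Revuz and Marc Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, 1999.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

David Singer. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35(2):260–267, 1978.

Bruno Strulovici and Martin Szydlowski. On the smoothness of value functions and the existence of optimal strategies in diffusion models. *Journal of Economic Theory*, 159:1016–1055, 2015.

Luc Tartar. Some remarks on separately convex functions. In *Microstructure and Phase Transition*, 191–204. Springer, 1993.

Abraham Wald and Jacob Wolfowitz. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics*, 19(3):326–339, 1948.

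Martin L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

Weijie Zhong. Optimal dynamic information acquisition. *Econometrica*, 90(4):1537–1582, 2022.
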